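# KERNEL ESTIMATES OF THE INDEX OF A STABLE LAW OBSERVED WITH UNKNOWN NOISE

Claude

*Autonomous unpublished manuscript*

We estimate the index $a\in(0,2)$ of a stable law of unknown scale and skewness when each of $n$ observations carries an additive noise of unknown distribution. The noise is independent of the stable sample, but it may be serially dependent or deterministic. The estimate is Hill's estimate corrected by a deconvolution kernel.

We find the local minimax rate under three restrictions on the noise. Under an exponential moment of order $\kappa\le2$ it is $n^{-1/2}(\log n)^{a/(2\kappa)}$, and we obtain the exact constant and a normal limit. For bounded noise and a law that is not totally skewed, it is $n^{-1/2}$ if $a<1$, $(n^{-1}\log\log n)^{1/2}$ if $a=1$, and $n^{-1/2}(\log n/\log\log n)^{(a-1)/2}$ if $a>1$. Under a moment of order $p>a$ it is $n^{-(p-a)/(2p-a)}$. A version that uses no knowledge of the noise loses at most a factor $\log\log n$ in the first case and $\log n$ in the last.

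*AMS subject classifications.* Primary 62G32, 62C20; secondary 60E07.
*Key words and phrases.* Stable distribution, tail index, Hill's estimate, deconvolution, semiparametric efficiency.

## 1. Introduction and results.

Let $S_1,S_2,\dots$ be independent stable random variables with density $f_\theta$ and characteristic function $e^{-\psi_\theta}$, where

$$\psi_\theta(t)=\int(1-e^{itx}+itx1_{\{|x|\le1\}})\,\nu_\theta(x)\,dx,\qquad \nu_\theta(x)=\tfrac a2(c+d\operatorname{sgn}x)|x|^{-1-a}.$$

Here $\theta=(a,c,d)$, with $0<a<2$, $c>0$ and $|d|\le c$. Thus $P(|S_1|>x)\sim cx^{-a}$, and $d/c$ is the skewness. We observe

$$X_i=S_i+Z_i,\qquad 1\le i\le n,$$

where the noise $(Z_1,\dots,Z_n)$ is independent of $(S_1,\dots,S_n)$ and has an arbitrary joint distribution. Any location shift is counted as noise. We write $G$ for the average of the distributions of $Z_1,\dots,Z_n$, and $|\cdot|$ for the maximum norm. The aim is to estimate $a$.

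For a threshold $R>1$, put

$$g_\pm(x)=(1,\pm1,\log|x/R|)\,1_{\{\pm x>R\}},\qquad g=g_++g_-,\qquad m(\theta)=\int g\,\nu_\theta\,dx=R^{-a}(c,d,c/a).$$

Solving $m(\theta)=n^{-1}\sum g(X_i)$ for $a$ gives the estimate of Hill (1975) with threshold $R$. We use it only as a pilot. Solve this equation with $R=\exp\sqrt{\log n}$, and round each coordinate to the nearest multiple of $1/\log n$. Call the result $\theta_*=(a_*,c_*,d_*)$, and let $B=\{\theta:|\theta-\theta_*|\le2/\log n\}$. On $B$ we do not impose $|d|\le c$.

Fix $\varepsilon>0$, and put $b=a_*+2/\log n$ and $\bar c=(1+\varepsilon)c_*$. Let $W$ be the infinitely divisible variable, with negative jumps only, such that

$$\log Ee^{\zeta W}=\bar c\,b\int_0^1(e^{-\zeta x}-1+\zeta x)\,x^{-1-b}\,dx,\qquad\zeta\in\mathbb C.$$

For $\theta\in B$, define two kernels and an estimating function by

$$\int e^{ity}K_\theta^\pm(y)\,dy=e^{\psi_\theta(t)}Ee^{\pm itW},\qquad H_\theta(x)=\sum_\pm\int g_\pm(x+y)K^\pm_\theta(y)\,dy.$$

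Our estimate $\hat a_R$ is the first coordinate of a measurable minimizer $\hat\theta$ over $B$ of $|\Psi(\theta)|$, where

$$\Psi(\theta)=n^{-1}\sum_{i=1}^nH_\theta(X_i).$$

In words, we select the stable law whose removal leaves no tail beyond $R$. If some step is undefined, we put $\hat a_R=1$.

Two ways of estimating $a$ have long been opposed. Maximum likelihood converges at rate $n^{-1/2}$ when there is no noise (DuMouchel, 1973). But DuMouchel (1983) showed that it is not a robust measure of tail thickness when the distribution is not exactly stable. Csörgő, Deheuvels and Mason (1985) answered with kernel estimates based on the upper order statistics. For a totally skewed stable law, their optimal kernel and bandwidth give an error of order $n^{-1/3}$, even without noise. See also McCulloch (1997) on the bias of tail estimates for stable data.

Later work on tail estimates gives minimax bounds under second order conditions (Hall and Welsh, 1984; Drees, 2001) and adaptive thresholds (Carpentier and Kim, 2015; Boucheron and Thomas, 2015). One can also remove finitely many terms of the bias (Feuerverger and Hall, 1999; Zhou, 2026). The rates obtained in these ways fall short of $n^{-1/2}$ by a power of $n$. Kim and Kokoszka (2020) prove consistency of Hill's estimate under measurement errors.

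The work closest to our model is that of Butucea and Matias (2005) and Butucea, Matias and Pouet (2008). They observe the sum of a symmetric stable variable and a variable with an unknown density. They identify the stable parameters at high frequencies, by requiring that density to be rough, and their rates are logarithmic. Belomestny (2010) treats a related problem for Lévy processes.

We identify $a$ through the tails instead, and ask how much accuracy an unknown noise really costs. For light-tailed noise, the answer is only a logarithmic factor. Fix $\theta_0=(a_0,c_0,d_0)$, and consider the following conditions.

(N1) $\int\exp(|z/\sigma|^\kappa)\,dG(z)\le M$, where $\sigma>0$, $0<\kappa\le2$ and $M>1$.

(N2) $G([-M,M])=1$, where $M>0$.

(N3) $\int|z|^p\,dG(z)\le M$, where $p>a_0$ and $M>0$.

Each of (N1) and (N2) implies (N3) for every $p$, with another $M$.

Given one of these conditions, the *local model* consists of all stable parameters with $|\theta-\theta_0|\le1/\log n$ and all noises satisfying that condition. Fix $0<\alpha<1/2$, and define $z_\alpha$ by $P(|N(0,1)|>z_\alpha)=\alpha$. Let $\ell_n$ be the infimum of those $\ell$ for which some estimate $T_n$ satisfies $P(|T_n-a|>\ell)\le\alpha$ throughout the local model.

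**THEOREM 1.** *Assume* (N1). *Let $\sigma'>\sigma$, $R=\sigma'(\frac12\log n)^{1/\kappa}$ and $k=ncR^{-a}$. Then, uniformly over the local model,*

$$\sqrt k\,(\hat a_R-a)/a\to_wN(0,1).$$

*The same holds with $k$ replaced by the number of $|X_i|$ that exceed $R$. Moreover,*

$$\ell_n\sim z_\alpha\,a_0\left\{\frac{\sigma^{a_0}(\frac12\log n)^{a_0/\kappa}}{c_0\,n}\right\}^{1/2}.$$

Letting $\sigma'\downarrow\sigma$, we see that no estimate has a smaller minimax constant. For bounded noise there is a transition at the Cauchy index.

**THEOREM 2.** *Assume* (N2) *and $|d_0|<c_0$.*

(i) *If $a_0<1$, then $\ell_n\asymp n^{-1/2}$.*

(ii) *If $a_0=1$, then $\ell_n\sim z_\alpha(n^{-1}\log\log n)^{1/2}$.*

(iii) *If $a_0>1$, then $\ell_n\asymp n^{-1/2}(\log n/\log\log n)^{(a_0-1)/2}$.*

**THEOREM 3.** *Assume* (N3). *Then $\ell_n\asymp n^{-(p-a_0)/(2p-a_0)}$.*

The threshold can also be left to the data, by the method of Lepski (1990). Let $\mathcal R$ be the set of powers of two with $R\ge\log\log n$ and $R^{a_*}\le n$. Put $t(R)=(R^{a_*}/n)^{1/2}\log R$. Let $\hat R$ be the least $R\in\mathcal R$ such that $|\hat a_R-\hat a_{R'}|\le2t(R')$ for all $R'\ge R$ in $\mathcal R$.

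**THEOREM 4.** *The estimate $\hat a_{\hat R}$ uses neither $\theta_0$ nor any information on the noise. Uniformly over the local model, its error is $O_P(\ell_n\log\log n)$ under* (N1), *and $O_P(\ell_n\log n)$ under* (N3).

**REMARK 1.** The variance $a^2/k$ in Theorem 1 is that of Hill's estimate for $k$ exact Pareto observations. So the noise costs exactly as much as hiding the jumps of the stable law that are smaller than $\sigma(\frac12\log n)^{1/\kappa}$. All the lower bounds hold already for i.i.d. noise, so serial dependence costs nothing more.

**REMARK 2.** The constant in Theorem 2(ii) is free of the scale, the skewness and $M$. The transition has the following source. For $a<1$ the variable $W$ is bounded above, and our estimating equation is exactly unbiased for large $R$. For $a\ge1$ the stable density is analytic, so a bounded $H$ with $EH(S_1+z)=0$ on an interval has this property for all $z$. This is the dichotomy of Ingham (1934) for Fourier transforms.

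**REMARK 3.** Kernels that undo a convolution go back to Stefanski and Carroll (1990). Here the convolution itself is the unknown, and the smoothing variable $W$ is chosen to have one very light tail. Our lower bounds adapt the threshold perturbation of Hall and Welsh (1984) to Lévy measures. The exponent in Theorem 3 is theirs, with second order parameter $(p-a)/a$. For analytic continuation as a tool for lower bounds, compare Polyanskiy and Wu (2021).

**REMARK 4.** We do not determine the constants in Theorem 2(i), Theorem 2(iii) and Theorem 3. The thresholds used for the upper bounds in Theorems 2 and 3 depend on $\theta_0$, as the definition of $\ell_n$ permits. Independent additive noise is one way of altering a stable law, and it does not cover every departure considered by DuMouchel.

**EXAMPLES.** (a) Let $X_i=\mu_i+S_i$, where $(\mu_i)$ is any bounded sequence. Then (N2) holds, so $a$ can be estimated at rate $n^{-1/2}$, up to a logarithmic factor, with no model for the trend.

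(b) Let $(Z_i)$ be a centered Gaussian process with variances at most $v$ and arbitrary correlations. Theorem 1 applies with $R=(v'\log n)^{1/2}$, for any $v'>v$, and gives asymptotically exact confidence intervals.

(c) If the noise is only known to have a bounded second moment, the minimax rate is $n^{-(2-a)/(4-a)}$.

## 2. Proof of the theorems.

We first outline the argument. Let $\theta$ be the true parameter, and let $S$ have density $f_\theta$. Since $K_\theta^\pm*f_\theta$ is the density of $\pm W$,

$$EH_\theta(S+z)=D(z):=Eg_+(z+W)+Eg_-(z-W).\tag{1}$$

Thus $\Psi(\theta)$ is a centered random term plus a bias, and the bias is governed by the upper tail of $|Z_i|+W$. Replacing $\theta$ by $\theta'$ changes $\Psi$ by nearly $m(\theta)-m(\theta')$, so $m(\hat\theta)-m(\theta)$ is nearly $\Psi(\theta)$. In the other direction, a change in the jumps smaller than $R$ can be absorbed into the noise.

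Section 2.1 treats the kernels, Section 2.2 the random term, and Section 2.3 the bias. Sections 2.4 and 2.5 contain the lower bounds.

Throughout, $n$ is large. The positive constants $C$ and $\eta$ may change from line to line, but they do not depend on $n$, on $R$, or on the member of the local model. A dot denotes the gradient in the parameter.

In Lemmas 1–3 and Section 2.3 we take $\theta_*$ nonrandom, with $|\theta_*-\theta|\le1/\log n$. This is justified after Lemma 3. We always have $\log R=O(\log n)$, so that $R^{a'}\asymp R^a$ for all $\theta'=(a',c',d')\in B$.

### 2.1 *Preliminaries: the kernels.*

We have

$$\operatorname{Re}\psi_\theta(t)=c\gamma(a)|t|^a,\qquad\gamma(a)=a\int_0^\infty(1-\cos x)x^{-1-a}dx,\qquad\gamma(1)=\pi/2.$$

**LEMMA 1.** *For $\theta'\in B$, the functions $K^\pm_{\theta'}$, $f_{\theta'}$ and their gradients are uniformly bounded. We have $\int K^\pm_{\theta'}=1$ and $\int\dot K^\pm_{\theta'}=0$. For $|y|\ge1$, each of*

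$$K^\pm_{\theta'}+\nu_{\theta'},\qquad\dot K^\pm_{\theta'}+\dot\nu_{\theta'},\qquad f_{\theta'}-\nu_{\theta'},\qquad\dot f_{\theta'}-\dot\nu_{\theta'}$$

*is at most $C|y|^{-1-a'-\eta}$ in norm at the point $y$.*

**PROOF.** Write $\psi=\psi_{\theta'}$ and $\nu=\nu_{\theta'}$. Let $\rho$ be the density of $\pm W$, and $\hat\rho$ its characteristic function. Then

$$|\hat\rho(t)|\le\exp\{2\bar c-\bar c\gamma(b)|t|^b\},$$

and the derivatives of $\log\hat\rho$ are $O(1+|t|)$. Hence $\rho$ is a Schwartz function, with uniform bounds. Since $a'\le b$ and $\bar c\gamma(b)-c'\gamma(a')\to\varepsilon c_0\gamma(a_0)>0$, we also have $|\hat\rho e^\psi|\le Ce^{-\eta|t|^b}$.

By scaling, for $t>0$,

$$\psi(t)=t^{a'}\psi(1)+ia'd'\log t\int_0^1t^{a'+(1-a')v}\,dv,\qquad\psi(-t)=\overline{\psi(t)}.$$

Choose $q$ with $a_0/2<q<\min(a_0,1)$. For $0\le j\le4$, the $j$th derivatives in $t$ of $\psi$ and $\dot\psi$ are $O(|t|^{q-j})$ for $|t|\le1$, and $O(|t|^3)$ for $|t|\ge1$. Boundedness now follows by Fourier inversion.

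Write

$$\hat\rho e^\psi=\hat\rho+\hat\rho\psi+u_1,\qquad e^{-\psi}=\hat\rho-\hat\rho\psi+u_2.$$

The term $\hat\rho\psi$ is the Fourier transform of

$$y\mapsto\int\{\rho(y)-\rho(y-x)-x\rho'(y)1_{\{|x|\le1\}}\}\,\nu(x)\,dx=-\nu(y)+O(|y|^{-2-a'}).$$

The same holds for gradients, with an extra factor $\log(2+|y|)$ in the error.

Let $u$ be any of $u_1,u_2,\dot u_1,\dot u_2$. Since $EW=0$, we have $|u^{(j)}(t)|\le C|t|^{2q-j}$ for $0<|t|\le1$ and $j\le4$. These derivatives decay rapidly at infinity. Split the inversion integral for $u$ by a smooth cutoff at $|t|=1/|y|$. Bound the inner part directly, and integrate the outer part by parts four times. Both parts are $O(|y|^{-1-2q})$, and $2q>a_0$. This proves the tail bounds.

The values of the two integrals follow by putting $t=0$. ∎

**LEMMA 2.** *Assume* (N3) *and $R\ge C$. Let $X=S+Z$, where $Z$ has distribution $G$ and is independent of $S$. Then each of the following is at most $CR^{-a-\eta}$:*

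(i) $|Eg(S)-m(\theta)|$, *and* $E|g(X)-g(S)|^j$ *for* $j=1,2$;

(ii) $E|H_\theta(X)-g(X)|^2$;

(iii) $E\sup_{\theta'\in B}|\dot H_{\theta'}(X)+\dot m(\theta')|$.

**PROOF.** Let $r=R^{1-\tau}$, where $\tau>0$ and $p(1-\tau)>a_0$. By Lemma 1 and Markov's inequality, $P(|X|>x)\le Cx^{-a}$ for $1\le x\le R$, and

$$P(|Z|>r)+P\big(\big||S|-R\big|\le2r\big)\le CR^{-a-\eta}.\tag{2}$$

We always have

$$|g_\pm(x+y)-g_\pm(x)|\le1+\log(1+|y|/R).$$

If $|y|\le r<\big||x|-R\big|$, the left side is at most $r/R$, and it vanishes when also $|x|\le R/2$. These facts, with Lemma 1 and (2), give (i). On $\{|Z|>r\}$ we use $\{1+\log(1+|Z|/R)\}^2\le C(|Z|/r)^p$.

For (ii) and (iii), let $L^\pm$ be $K^\pm_\theta$ or $\dot K_{\theta'}^\pm$, and put

$$\Delta(x)=\sum_\pm\int\{g_\pm(x+y)-g_\pm(x)\}L^\pm(y)\,dy.$$

In the first case $\Delta=H_\theta-g$, and in the second $\Delta=\dot H_{\theta'}$. Lemma 1 gives the following bounds, uniformly on $B$.

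1. If $|x|\le R/2$, then $|\Delta(x)|\le CR^{-a}\log R$.
2. If $|x|>R/2$ and $\big||x|-R\big|>r$, then $|\Delta(x)|\le C(r/R+r^{-a}\log R)\le CR^{-\eta}$. To see this, split the integral at $|y|=r$.
3. If $\big||x|-R\big|\le r$, then $|\Delta(x)|\le C$.

The probabilities that $X$ lies in the second and third regions are $O(R^{-a})$ and $O(R^{-a-\eta})$. This proves (ii).

For $|x|\le r$ and $|u|>R$, Lemma 1 also gives

$$|\dot K_{\theta'}^\pm(u-x)+\dot\nu_{\theta'}(u)|\le C|u|^{-1-a'-\eta}+Cr|u|^{-2-a'}\log|u|.$$

Integrating against $g_\pm(u)$ yields $|\dot H_{\theta'}(x)+\dot m(\theta')|\le CR^{-a-\eta}$ for $|x|\le r$. On $\{|X|>r\}$, which has probability $O(r^{-a})$, use the three bounds above and $|\dot m(\theta')|\le CR^{-a}\log R$. This proves (iii). ∎

### 2.2 *The random term.*

Put $\beta(R)=\int|D|\,dG$. Write $\Psi(\theta)=A_1+A_2+A_3$, where

$$A_1=n^{-1}\sum\{g(S_i)-Eg(S)\},\qquad A_3=n^{-1}\sum D(Z_i).$$

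Given the noise, $A_2$ is an average of independent variables, which are centered by (1). So Lemmas 1 and 2 give

$$E|A_1|^2\le CR^{-a}/n,\qquad E|A_2|^2\le CR^{-a-\eta}/n,\qquad E|A_3|\le\beta(R).\tag{3}$$

**LEMMA 3.** *Assume* (N3) *and $R\ge C$. With probability at least $1-CR^{-\eta}$,*

$$|\hat a_R-a|\le CR^a|\Psi(\theta)|.\tag{4}$$

*If also $R\to\infty$, $\log R=o(\log n)$ and $(nR^a)^{1/2}\beta(R)\to0$, then $\sqrt k(\hat a_R-a)/a\to_wN(0,1)$, where $k=ncR^{-a}$.*

**PROOF.** We have $a=m_1/m_3$, $c=m_1R^a$ and $d=m_2R^a$. Hence, on $B$,

$$|a'-a|\le CR^a|m(\theta')-m(\theta)|,\qquad|\theta'-\theta|\le CR^a(\log R)\,|m(\theta')-m(\theta)|.$$

By the mean value inequality and Lemma 2(iii), there is a random $\xi\ge0$, with $E\xi\le CR^{-\eta}$, such that for all $\theta'\in B$,

$$|\Psi(\theta')-\Psi(\theta)+m(\theta')-m(\theta)|\le\xi\,|m(\theta')-m(\theta)|.\tag{5}$$

Since $|\Psi(\hat\theta)|\le|\Psi(\theta)|$, we get $|m(\hat\theta)-m(\theta)|\le4|\Psi(\theta)|$ on $\{\xi\le1/2\}$. This gives (4).

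Under the additional assumptions, (3) gives $R^a\Psi(\theta)=O_P(k^{-1/2})$, and $k=n^{1-o(1)}$. So, with probability tending to one, $B$ contains a point $\theta^\circ$ with $m(\theta^\circ)=m(\theta)+\Psi(\theta)$. By (5),

$$|\Psi(\hat\theta)|\le|\Psi(\theta^\circ)|\le\xi|\Psi(\theta)|.$$

Applying (5) again, we obtain $|m(\hat\theta)-m(\theta)-\Psi(\theta)|\le5\xi|\Psi(\theta)|$ on $\{\xi\le1/2\}$. Expanding $m_1/m_3$ and using (3), we find

$$\sqrt k\,(\hat a_R-a)/a=(R^a/cn)^{1/2}\sum_{i=1}^n(V_i-EV_i)+o_P(1),\tag{6}$$

where $V_i=(1-a\log|S_i/R|)1_{\{|S_i|>R\}}$. By Lemma 1, $\operatorname{Var}V_i\sim cR^{-a}$ and $E|V_i|^3=O(R^{-a})$. Lyapunov's theorem completes the proof. ∎

We now justify treating $\theta_*$ as nonrandom. Lemma 2(i), which does not involve $\theta_*$, gives

$$R^aE\Big|n^{-1}\sum g(X_i)-m(\theta)\Big|\le CR^{-\eta}+C(R^a/n)^{1/2}.\tag{7}$$

Take $R=\exp\sqrt{\log n}$. Then the pilot, before rounding, has error $o_P(1/\log n)$. So, with probability tending to one, $\theta_*$ is one of the at most 27 grid points within $1/\log n$ of $\theta$.

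A union bound over these points transfers every probability bound to the random $\theta_*$. The normal limit also transfers, because the leading term of (6) does not depend on $\theta_*$. All of this holds along arbitrary sequences in the local models, and hence uniformly.

### 2.3 *The bias term.*

Let $Z$ have distribution $G$ and be independent of $W$. With $V=|Z|+W$,

$$\beta(R)\le2E\big[\{1+\log(V/R)\}1_{\{V>R\}}\big].\tag{8}$$

Since $e^{-u}-1+u\le\min(u^2/2,u)$ for $u\ge0$, we have, for $s\ge1$,

$$\log Ee^{sW}\le\bar c\,b\left\{\frac{s^b}{2(2-b)}+s\int_{1/s}^1x^{-b}\,dx\right\}.\tag{9}$$

The right side is at most $Cs^{b'}$ for a fixed $b'\in(1,2)$. By Chernoff's bound, $E\exp\{A\max(W,0)^2\}$ is therefore bounded in $n$, for every fixed $A$.

**UPPER BOUND IN THEOREM 1.** Let $\sigma''>\sigma$. By (N1) and the last observation, $E\exp\{(\max(V,0)/\sigma'')^\kappa\}\le C$. So (8) gives, for large $R$,

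$$\beta(R)\le C\exp\{-(R/\sigma'')^\kappa\}.\tag{10}$$

Taking $\sigma''<\sigma'$ yields $\beta(R)\le Cn^{-1/2-\eta}$ for the threshold of the theorem, and Lemma 3 applies. By (7), the number of exceedances divided by $k$ tends to one in probability. Letting $\sigma'\downarrow\sigma$ gives the upper bound on $\ell_n$. ∎

**UPPER BOUND IN THEOREM 3.** By (8), $\beta(R)\le CR^{-p}$. By (3) and (4), the error is $O_P\{(R^a/n)^{1/2}+R^{a-p}\}$. Take $R=n^{1/(2p-a_0)}$. ∎

**UPPER BOUNDS IN THEOREM 2.** (i) Here $b$ stays below one, and $W\le\bar cb/(1-b)$. So $\beta(R)=0$ for every sufficiently large constant $R$. Choose that constant so that (4) fails with probability less than $\alpha/2$, and apply (3).

(ii) Here $b=1+O(1/\log n)$. With $s=\log n$, (9) gives

$$\log Ee^{sW}\le\{(1+\varepsilon)c_0+o(1)\}\log n\,\log\log n.$$

Take $R=(1+2\varepsilon)c_0\log\log n$. By (8), $\beta(R)\le2Ee^{s(M+W-R)}=o(1/n)$. Lemma 3 applies with $k\sim n/\{(1+2\varepsilon)\log\log n\}$. Now let $\varepsilon\downarrow0$.

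(iii) We modify $H_\theta$ by an exponentially small term. Put $\omega=b/(b-1)$ and $R=A(\log n/\log\log n)^{1-1/a_0}$, with $A$ to be chosen.

*Step 1.* By (9), $\log Ee^{sW}\le Cs^b$ for $s\ge1$. Moreover,

$$|Ee^{(s+it)W}|=Ee^{sW}\exp\Big\{-\bar cb\int_0^1(1-\cos tx)e^{-sx}x^{-1-b}dx\Big\}\le\exp(Cs^b-\eta|t|^b).$$

For $|t|\ge s$, this follows by keeping only $x\le1/|t|$ in the integral. For $|t|<s$, it follows by increasing $C$.

The density $\rho$ of $W$ is thus entire, with

$$\rho(w)=(2\pi)^{-1}\int e^{-(s+it)w}Ee^{(s+it)W}dt.$$

Taking $s$ to be a small multiple of $x^{\omega-1}$, we get

$$|\rho(x+iy)|\le C\exp(-\eta x^\omega+C|y|^\omega),\qquad x\ge C.$$

So there are constants $\eta_1\in(0,1/4)$ and $\eta_2>0$ such that $D$ is analytic on $|z|\le2\eta_1R$ and is bounded there by $\exp(-\eta_2R^\omega)$.

*Step 2.* Expand $D(R\arcsin w)=\sum_je_jw^j$. Cauchy's inequality gives $|e_j|\le\eta_1^{-j}\exp(-\eta_2R^\omega)$. For a small $\tau>0$ and $N=\lfloor\tau R^\omega\rfloor$, put

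$$Q(z)=\sum_{j\le N}e_j\sin^j(z/R)=\sum_{|l|\le N}q_le^{ilz/R},\qquad Q_{\theta'}(x)=\sum_{|l|\le N}q_le^{ilx/R+\psi_{\theta'}(l/R)}.$$

The function $Q_{\theta'}$ is real, and $EQ_\theta(S+z)=Q(z)$. Also

$$\sum|q_l|\le(N+1)\eta_1^{-N}\exp(-\eta_2R^\omega).$$

Since $(\omega-1)b=\omega$, we have $\operatorname{Re}\psi_{\theta'}(l/R)\le C(1+\tau^bR^\omega)$ for $|l|\le N$. So, for a small fixed $\tau$, both $Q_{\theta'}$ and $\dot Q_{\theta'}$ are bounded by $\exp(-\eta_2R^\omega/2)$, uniformly on $\mathbb R\times B$.

*Step 3.* Lemmas 2 and 3 therefore remain true with $H_{\theta'}-Q_{\theta'}$ in place of $H_{\theta'}$, and $D-Q$ in place of $D$. For real $|z|\le M$,

$$|D(z)-Q(z)|\le2\{M/(\eta_1R)\}^{N+1}\le\exp(-\tfrac12\tau R^\omega\log R).$$

This is at most $1/n$ if $A$ is large. The modified estimate has error $O_P\{(R^a/n)^{1/2}\}$, as required. ∎

**PROOF OF THEOREM 4.** By (3) and (4), for $R\in\mathcal R$,

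$$P\{|\hat a_R-a|>t(R)\}\le CR^{-\eta}+\frac C{\log^2R}+\frac{C(nR^a)^{1/2}\beta(R)}{\log R}.$$

The first two terms, summed over $\mathcal R$, tend to zero.

Under (N3), let $R^\circ$ be the first point of $\mathcal R$ above $n^{1/(2p-a_0)}$. Under (N1), let it be the first point above $2\sigma(2\log n)^{1/\kappa}$. The sum of the third terms over $R\ge R^\circ$ also tends to zero. In the first case it is bounded by a geometric series with sum $O(1/\log n)$. In the second case $\beta(R)\le Cn^{-2}$, by (10).

So, with probability tending to one, $|\hat a_R-a|\le t(R)$ for all $R\ge R^\circ$ in $\mathcal R$. As $t$ is increasing, this forces $\hat R\le R^\circ$, and then $|\hat a_{\hat R}-a|\le3t(R^\circ)$. Together with the lower bounds on $\ell_n$ proved next, this is the assertion. ∎

### 2.4 *Lower bounds: hiding the small jumps.*

From now on we write $(a,c,d)$ for $\theta_0$, and $f$, $\nu$ for $f_{\theta_0}$, $\nu_{\theta_0}$. The noise is i.i.d.

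Let $R\to\infty$, with $k=ncR^{-a}\ge n^\eta$. For fixed $u\ge0$, put

$$\delta=au/\sqrt k,\qquad\nu_u(x)=\nu(x)\,|x/R|^\delta e^{-\delta/a}.$$

This is the Lévy density of a stable law with index $a-\delta$ and unchanged skewness. Its parameter $\theta_u$ satisfies $|\theta_u-\theta_0|\le C\delta\log R=o(1/\log n)$.

The function $\lambda_u=(\nu-\nu_u)1_{\{|x|\le R\}}$ satisfies

$$0\le\lambda_u(x)\le\delta\{1/a+\log(R/|x|)\}\,\nu(x),\qquad|x|\le R.\tag{11}$$

Let $Y_u$ be infinitely divisible, with the exponent obtained from $\psi_\theta$ on replacing $\nu_\theta$ by $\lambda_u$. Let $v_u$ be the density of $Y_u$ plus an independent stable variable with parameter $\theta_u$.

**LEMMA 4.** *For each $0<\ell<z_\alpha$ there is a finite set $I\subset[0,\infty)$, depending only on $\ell$ and $\alpha$, with the following property. Suppose that laws $G_u$, $u\in I$, satisfy the noise condition. Suppose also that a sample of size $n$ from $f_{\theta_u}*G_u$ can be produced, up to total variation $o(1)$, from a sample of size $n$ from $v_u$, by a randomization not depending on $u$. Then $\ell_n\ge\ell a/\sqrt k$ for large $n$.*

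**PROOF.** The Lévy density of $v_u$ equals $\nu$ on $|x|\le R$ and $\nu_u$ elsewhere. So a sample from $v_u$ is a randomization of a Poisson process with intensity $n\nu_u1_{\{|x|>R\}}$. One assigns its points uniformly to the $n$ observations, and adds independent small-jump parts whose law is free of $u$.

Under $u=0$, the number of points is Poisson with mean $k$, and the variables $E_j=a\log|x_j/R|$ are standard exponential. The likelihood ratio $L_u$ satisfies

$$\log L_u=\frac u{\sqrt k}\sum_j(E_j-1)-k\left\{\frac{e^{-u/\sqrt k}}{1-u/\sqrt k}-1\right\}\to_wu\mathcal N-\frac{u^2}2,$$

jointly in $u$, where $\mathcal N$ is standard normal. The limits of the $L_u$ have mean one, so the $L_u$ are uniformly integrable.

Under the uniform prior on $I$, the largest probability of estimating $u$ to within $\ell$ is

$$|I|^{-1}E_0\max_t\sum_{u\in I,\ |u-t|\le\ell}L_u.$$

This converges to the corresponding quantity for one observation from $N(u,1)$. If $I$ is a sufficiently long and fine grid, that quantity is arbitrarily close to $P(|\mathcal N|\le\ell)$, which is less than $1-\alpha$. Since the index is $a-au/\sqrt k$, the lemma follows. ∎

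**LEMMA 5.** *Fix $u\ge0$.*

(i) *For $p>a$, we have $E|Y_u|^p\le C\delta R^{p-a}+o(1)$.*

(ii) *If $\log R=o(\log n)$, then for fixed $x>0$ and $\varepsilon>0$,*

$$P(|Y_u|>x)=O(\delta\log R),\qquad P\{|Y_u|>(1+\varepsilon)R\}=o(1/n).$$

**PROOF.** Write $Y_u=Y'+Y''$. Here $Y'$ is the compensated sum of the jumps of size at most one, and $Y''=\sum_{j\le N}J_j$ is compound Poisson. By (11), both $\operatorname{Var}Y'$ and $EN$ are $O(\delta\log R)=o(1)$.

The cumulants of $Y'$ of order two or more are bounded by its variance, so all its moments tend to zero. Also

$$E|Y''|^p\le EN^{p+1}\,E|J_1|^p\le C\int_{|x|>1}|x|^p\lambda_u(x)\,dx\le C\delta R^{p-a}.$$

This proves (i). The first part of (ii) follows from Chebyshev's inequality and the bound on $EN$.

In (ii) we have $\delta\le n^{-1/2+o(1)}$. If $|Y''|>(1+\varepsilon/2)R$, then either $N\ge3$, or two jumps exceed $\varepsilon R/2$ in size. By (11), this has probability

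$$O\{(\delta\log R)^3+\delta^2R^{-2a}\}=o(1/n).$$

Finally, $\log Ee^{\pm sY'}\le e^s\operatorname{Var}Y'$ for $s\ge0$. Taking $s=\frac14\log n$ gives $P(|Y'|>\varepsilon R/2)\le Cn^{-\varepsilon R/8}=o(1/n)$. ∎

**LOWER BOUND IN THEOREM 3.** Take $I$ from Lemma 4, with $\ell=z_\alpha/2$. Let $R=\varepsilon n^{1/(2p-a)}$, and let $G_u$ be the law of $Y_u$. Then

$$\delta R^{p-a}=auc^{-1/2}\varepsilon^{p-a/2}.$$

By Lemma 5(i), (N3) holds for all $u\in I$ if $\varepsilon$ is small. Since $k\asymp n^{2(p-a)/(2p-a)}$, Lemma 4 gives the result. ∎

**LOWER BOUND IN THEOREM 1.** Define $R$ by $(1+\varepsilon)R=(1-\varepsilon)\sigma(\frac12\log n)^{1/\kappa}$. Let $G_u$ be the law of $Y_u1_{\{|Y_u|\le(1+\varepsilon)R\}}$. By Lemma 5(ii), this truncation changes the law of the sample by $o(1)$. For fixed $x>0$, the same lemma gives

$$\int e^{|z/\sigma|^\kappa}dG_u\le e^{(x/\sigma)^\kappa}+n^{(1-\varepsilon)^\kappa/2}\,O(\delta\log R)=e^{(x/\sigma)^\kappa}+o(1).$$

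Since $M>1$ and $x$ is arbitrary, (N1) holds for large $n$. Apply Lemma 4, and let $\ell\uparrow z_\alpha$ and $\varepsilon\downarrow0$. ∎

### 2.5 *Lower bounds for bounded noise.*

Assume $|d|<c$, and put

$$\|h\|_*^2=\int|h(x)|^2(1+|x|)^{1+a}dx.$$

A stable density that is not totally skewed is positive everywhere (Zolotarev, 1986). So Lemma 1 gives, for $|\theta'-\theta_0|\le1/\log n$ with $a'\le a$,

$$f_{\theta'}(x)\ge\eta(1+|x|)^{-1-a},\qquad\|f_{\theta'}-f\|_*\le C|\theta'-\theta_0|.\tag{12}$$

In particular, take $\theta'=(a-\varepsilon/\sqrt n,c,d)$. The noiseless samples from $f$ and $f_{\theta'}$ are then within total variation $C\varepsilon$. Taking $C\varepsilon<1-2\alpha$ proves the lower bound in Theorem 2(i).

For $a\ge1$, we show that bounded noise can imitate a rare shift lying far outside $[-M,M]$. Put

$$R'=(1-\varepsilon)c\log\log n\quad\text{if }a=1,\qquad R'=\varepsilon(\log n/\log\log n)^{1-1/a}\quad\text{if }a>1.$$

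Here $\varepsilon\in(0,1)$ is arbitrary in the first case, and sufficiently small in the second. We write $\|\mu\|$ for total variation.

**LEMMA 6.** *For real $|z|\le R'$ there are signed measures $\mu_z$ on a common finite subset of $[-M,M]$, depending continuously on $z$, such that*

$$\|\mu_z\|\le n^{1/4},\qquad\|f(\cdot-z)-f*\mu_z\|_*\le\exp\{-(\log n)^\eta\}.$$

**PROOF.** *Step 1.* Put $y=(1-\varepsilon/2)\pi c/2$ if $a=1$, and $y=R'$ if $a>1$. The formula

$$f(x+iv)=(2\pi)^{-1}\int e^{-itx+tv-\psi_{\theta_0}(t)}dt$$

extends $f$ analytically to $|v|\le y$. We claim that, in this strip,

$$|f(x+iv)|\le A_n(1+|x|)^{-1-a}.$$

Here $A_n=C$ if $a=1$. If $a>1$, then $A_n=\exp(Cy^{a/(a-1)})$, with $C$ free of $\varepsilon$.

To see this, split the integral with a smooth function $\chi$ that is supported in $[-1,1]$ and equals one near zero. The inner part is the convolution of $f$ with the inverse transform of $\chi(t)e^{tv}$. That inverse transform is at most $Ce^{2|v|}(1+|x|)^{-3}$. After three integrations by parts, the outer part is at most

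$$C(1+|x|)^{-3}(1+|v|)^3\int(1+|t|)^9\exp\{|tv|-c\gamma(a)|t|^a\}\,dt.$$

This proves the claim.

Translation by a real $x$ increases $\|\cdot\|_*$ by a factor of at most $(1+|x|)^{3/2}$. Hence

$$F(z)=f(\cdot-z)/(z^2+4y^2)$$

is analytic on $|\operatorname{Im}z|<y$, with values in the Hilbert space normed by $\|\cdot\|_*$, and $\|F(z)\|_*\le CA_n$.

*Step 2.* The map $\zeta=\tanh(\pi z/4y)$ takes this strip onto the unit disc. Put $s=\min\{1/2,\tanh(\pi M/4y)\}$ and $s_j=sj/N$ for $1\le j\le N$. Interpolate $F$, as a function of $\zeta$, by a polynomial at the $2N$ nodes $\pm s_j$. These nodes correspond to points $z_i\in[-M,M]$.

Let $l_i$ be the Lagrange polynomials. Their denominators are at least $(s/N)^{2N-1}N!\,(N-1)!$ in size. Hence

$$\sum_i|l_i(\zeta)|\le(C_1/s)^{2N},\qquad|\zeta|\le1,$$

for an absolute constant $C_1\ge1$. Take $N=\lfloor\log n/\{10\log(C_1/s)\}\rfloor$, and let $\mu_z$ put mass

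$$l_i(\zeta)\,\frac{z^2+4y^2}{z_i^2+4y^2}$$

at $z_i$. Then $\|\mu_z\|\le n^{1/5+o(1)}$.

*Step 3.* Put $\tau=\exp(-\pi R'/2y)$, which is at most $2/3$. For real $|z|\le R'$, we have $\zeta^2\le1-\tau$. For $|w|=1$,

$$\left|\frac{\zeta^2-s_j^2}{w^2-s_j^2}\right|\le\frac{|\zeta^2-s_j^2|}{1-s_j^2}\le\max(\zeta^2,1/3)\le1-\tau.$$

Apply Hermite's contour formula for the interpolation remainder, on circles of radius tending to one. It gives

$$\|f(\cdot-z)-f*\mu_z\|_*\le C(R'^2+4y^2)A_n\,\tau^{-1}e^{-N\tau}.$$

If $a=1$, then $N\asymp\log n$ and $\tau=(\log n)^{-(1-\varepsilon)/(1-\varepsilon/2)}$.

If $a>1$, then $\tau=e^{-\pi/2}$ and $N\ge\log n/(11\log\log n)$, whereas

$$\log A_n=C\varepsilon^{a/(a-1)}\log n/\log\log n.$$

In both cases the stated bound follows. ∎

**LOWER BOUNDS IN THEOREM 2(ii) AND (iii).** Put $R=R'/(1+\varepsilon)$, and take $I$ from Lemma 4. For $u\in I$, write the law of $Y_u$ as $\pi_u+\pi_u'+\pi_u''$. These are its restrictions to $|z|\le M$, to $M<|z|\le R'$, and to $|z|>R'$. By Lemma 5(ii),

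$$\|\pi_u'\|\le n^{-1/2}(\log n)^C,\qquad\|\pi_u''\|=o(1/n).$$

Put $\varphi_u=\int\mu_z\,d\pi_u'(z)$ and $\varphi=\sum_{u\in I}|\varphi_u|$. Then $\|\varphi\|\le n^{-1/4+o(1)}$. The measure $\pi_u+\varphi_u+\varphi$ is nonnegative and is carried by $[-M,M]$. Let $G_u$ be its normalization, which satisfies (N2).

We compare

$$p_u=f_{\theta_u}*(\pi_u+\varphi_u+\varphi)\qquad\text{with}\qquad q_u=v_u+f*\varphi.$$

We have

$$p_u+f_{\theta_u}*\pi_u''-q_u=f*(\varphi_u-\pi_u')+(f_{\theta_u}-f)*(\varphi_u-\pi_u'+\varphi).$$

In the norm $\|\cdot\|_*$, the first term on the right is $o(n^{-1/2})$, by Lemma 6. The second is at most $n^{-3/4+o(1)}$, by (12). Also $q_u(x)\ge\eta(1+|x|)^{-1-a}$, by (12) and because $\|\pi_u\|\to1$.

Now use the inequalities $(\sqrt A-\sqrt{A'})^2\le(A-A')^2/A'$ and $(\sqrt{A+A'}-\sqrt A)^2\le A'$. They give

$$\|\sqrt{p_u}-\sqrt{q_u}\|_{L^2}=o(n^{-1/2}).$$

Since $\int q_u\ge1$, normalizing $p_u$ and $q_u$ at most doubles this distance. So samples of size $n$ from the two normalized densities are within total variation $o(1)$.

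The normalized $p_u$ is $f_{\theta_u}*G_u$. The normalized $q_u$ is a mixture of $v_u$ with a fixed density, with weights free of $u$. A sample from it is therefore a randomization of a sample from $v_u$. Lemma 4 now gives, for every $\ell<z_\alpha$ and all large $n$,

$$\ell_n\ge\ell\,a\,(R^a/cn)^{1/2}.$$

For $a>1$, this is the required order. For $a=1$, it reads

$$\ell_n\ge\ell\left\{\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\log\log n}n\right\}^{1/2}.$$

Letting $\ell\uparrow z_\alpha$ and $\varepsilon\downarrow0$ completes the proof of Theorem 2. ∎
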